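\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{LM}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{df}{Definition}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\ANT}{\mathit{ANT}}
\newcommand{\PH}{P^{\mathbb{H}}}
\newcommand{\PG}{P^{\mathbb{G}}}
\newcommand{\PA}{P^{\mathbb{A}}}
\DeclareMathOperator{\re}{Re}

\title{When Do the Asymptotically Non-Terminating Values\\
of a Linear Program Form a Semi-Algebraic Set?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rebiha, Moura and Matringe showed that the asymptotically non-terminating
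($\ANT$) inputs of a linear loop with real spectrum form a computable
semi-linear set. We study this set for arbitrary spectra. To every affine loop
with a semi-algebraic guard we attach a semi-algebraic set $W$, computable when
the coefficients are algebraic. Either $W$ is exactly the $\ANT$ set, or the
$\ANT$ set is not definable in any o-minimal expansion of the real field. The
second case occurs for a diagonalizable integer loop with three variables, which
answers a question of Ouaknine, Sousa Pinto and Worrell. For loops with one
strict homogeneous linear condition, we give necessary and sufficient spectral
conditions for the $\ANT$ set to be semi-linear, and for it to be
semi-algebraic. For conjunctions of strict affine conditions with algebraic
coefficients, we decide semi-linearity in all cases, also over $\Q$ or $\Z$ when
the coefficients lie there, and we decide semi-algebraicity for a class that
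contains all diagonalizable loops. Deciding semi-algebraicity without
restriction would compute an inhomogeneous Diophantine approximation constant,
already for two conditions and six variables.
\end{abstract}

\section{Introduction}\label{intro}

A verifier that meets a non-terminating loop usually needs to know which inputs
are responsible. It needs them as a formula, so that they can be combined with
the rest of the analysis. This article is about the existence and the
construction of such formulas for loops
$\textsf{while}\ (Fx>b)\ \{x:=Ax+c\}$.

Termination of these loops on all inputs is decidable over the
reals~\cite{Tiwari}, the rationals~\cite{Braverman} and the integers~\cite{HOW};
see the survey~\cite{survey}. A central object in this theory is the set of
\emph{asymptotically non-terminating} ($\ANT$) inputs, also called eventually
non-terminating. These are the inputs whose orbit satisfies the guard from some
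step on. The loop terminates on every input outside this set, and it terminates
on all inputs exactly when the set is empty.

Approximations of the $\ANT$ set are enough to test its emptiness. Exact
descriptions have required hypotheses on $A$. The main theorem of Rebiha, Moura
and Matringe~\cite{RMM} gives a semi-linear formula when the spectrum is real.
Their sequel~\cite{RMM2} allows complex eigenvalues, provided that no modulus is
shared by an eigenvalue with argument in $2\pi\Q$ and one with argument outside
$2\pi\Q$. Hark, Frohn and Giesl~\cite{HFG} treat triangular polynomial loops,
again with real eigenvalues. For diagonalizable matrices and in low dimension,
Ouaknine, Sousa Pinto and Worrell~\cite{OPW} compute a semi-algebraic set with
the same \emph{algebraic} points as the $\ANT$ set. They leave open whether the
$\ANT$ set itself is semi-algebraic~\cite[Section~2]{OPW}.

We replace these sufficient hypotheses by exact criteria. In the list below,
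every algorithm assumes real algebraic coefficients.

\medskip
\noindent\textbf{Generation of $\ANT$ sets}:\\
$\bullet$ For every matrix and every semi-algebraic guard, we compute a
semi-algebraic set $W\subseteq\ANT$. It equals $\ANT$ whenever $\ANT$ has any
semi-algebraic, or even o-minimal, description (Theorem~\ref{core}). This
extends to polynomial updates whose iterates have bounded degree
(Corollary~\ref{poly}).

\noindent\textbf{Spectral classification}:\\
$\bullet$ Loops with one condition $fx>0$, the setting of the main theorem
of~\cite{RMM}, fall into four types that are read off from the eigenvalues. The
$\ANT$ set is semi-linear exactly in the first type, and semi-algebraic exactly
in the first two (Theorem~\ref{types}).\\
$\bullet$ This identifies the matrices whose $\ANT$ sets are semi-linear, or
semi-algebraic, for all guards $Fx>0$ (Corollary~\ref{allguards}).

\noindent\textbf{Decidability results for guards $Fx>b$}:\\
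$\bullet$ We decide whether the $\ANT$ inputs of a given loop have a semi-linear
description, and produce one if so. This holds over $\R$, and over $\Q$ or $\Z$
for loops with coefficients there (Theorem~\ref{semilinear}).\\
$\bullet$ We decide semi-algebraicity for loops without \emph{critical points},
which include all diagonalizable loops (Theorem~\ref{semialg}). We do not decide
it for all loops. Proposition~\ref{barrier} exhibits a Diophantine obstacle.

\begin{ex}[Motivating example]\label{motiv}
Consider the diagonalizable integer loop
\[
\textsf{while}\ (z-x>1)\ \{(x,y,z):=(3x-4y,\ 4x+3y,\ 5z)\}.
\]
Let $e^{i\theta}=(3+4i)/5$, which is not a root of unity. On the input
$(\cos\varphi,\sin\varphi,1)$ the guard at step $n$ reads
$5^n(1-\cos(n\theta+\varphi))>1$. It fails when $\varphi$ lies in an arc with
centre $-n\theta$ and length $O(5^{-n/2})$. The lengths are summable, so almost
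every $\varphi$ lies in only finitely many arcs. The centres are dense, so by
Baire's theorem a dense set of $\varphi$ lies in the interior of infinitely many
arcs. Thus both the $\ANT$ set and its complement are dense in this circle of
inputs, and the $\ANT$ set is not semi-algebraic. The same argument applies to
the guard $z-x\ge1$, which is the format of~\cite{OPW}.\qed
\end{ex}

Section~\ref{prelim} fixes notation and lists the results we quote.
Section~\ref{sec-core} constructs $W$. Section~\ref{sec-lin} introduces formulas
for linear guards, and Section~\ref{sec-dec} uses them for the decision
procedures. Section~\ref{sec-types} contains the classification.
Section~\ref{discus} compares our results with earlier work, and
Section~\ref{conclusion} concludes. All proofs are in the Appendix.

\section{Loop Programs and Spectral Decomposition}\label{prelim}

A set is \emph{semi-linear}, respectively \emph{semi-algebraic}, if it is a
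finite Boolean combination of affine, respectively polynomial, inequalities with
real coefficients. We call a set \emph{tame} if it is definable, with
parameters, in some o-minimal expansion of the real field. Semi-algebraic sets
are tame, and so are sets defined using the real exponential.

\begin{df}
For a real $d\times d$ matrix $A$ and a semi-algebraic set $S\subseteq\R^d$, the
program $P(A,S)$ is $\textsf{while}\ (x\in S)\ \{x:=Ax\}$, and
\[
\ANT=\{x\in\R^d: A^nx\in S\text{ for all large }n\}.
\]
A program is \emph{algebraic} if all its coefficients are algebraic.
\end{df}

We keep the names of~\cite{RMM} for three classes.\\
$\bullet$ $\PH$: programs $P(A,f)$ with one linear condition $fx>0$.\\
$\bullet$ $\PG$: programs $P(A,F)$ with linear conditions
$f_1x>0,\dots,f_mx>0$.\\
$\bullet$ $\PA$: programs $\textsf{while}\ (Fx>b)\ \{x:=Ax+c\}$.

We regard a program in $\PA$ with $d-1$ variables as the program in $\PG$ with
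update $(x,z)\mapsto(Ax+cz,z)$ and conditions $Fx-bz>0$, $z>0$. Its original
inputs are the points with $z=1$. The new $\ANT$ set consists of the positive
multiples of the original one, so this changes neither semi-linearity,
semi-algebraicity nor tameness. Below, $A$ and $F$ denote the enlarged matrices.

Write $\C^d=\bigoplus_\lambda E_\lambda$ for the generalized eigenspaces of $A$.
An eigenvalue $\lambda\ne0$ is \emph{periodic} if $\lambda/|\lambda|$ is a root
of unity. On $E_\lambda$ with $\lambda\ne0$, let $K$ be the scalar
$\lambda/|\lambda|$ and let $J$ be the nilpotent map $\log(\lambda^{-1}A)$. On
$E_0$ put $K=I$ and $J=0$. Let $\Pi_\rho$ be the spectral projection onto
$\bigoplus_{|\lambda|=\rho}E_\lambda$. These matrices are real and commute. Put
$B(s)=\sum_{\rho>0}\rho^s\exp(sJ)\Pi_\rho$. Then
\begin{equation}\label{decomp}
A^n=K^nB(n)\quad(n\ge d),\qquad B(s)B(s')=B(s+s').
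\end{equation}

The closure $G$ of $\{K^n:n\ge0\}$ is a compact abelian group. Its identity
component $T$ is a torus of finite index $N$, and its components are $G_r=K^rT$
for $0\le r<N$. Every tail of $(K^n)_{n\equiv r\bmod N}$ is dense in $G_r$. Each
$t\in G$ acts on $E_\lambda$ by a scalar $\chi_\lambda(t)$. The group $G$ is cut
out by the multiplicative relations among the numbers $\lambda/|\lambda|$, so
$G$ and its components are semi-algebraic. They are computable when $A$ is
algebraic, by Masser's bound on such relations~\cite{Masser};
see~\cite[Section~3]{OPW}.

A continuous character $\chi$ of $G$ behaves in one of two ways. If $\chi(K)$ is
a root of unity, then $\chi$ has finite image, so $\chi(T)=1$ and
$\chi(K)^N=1$. Otherwise $\chi$ maps $T$ onto the unit circle. Hence the Haar
average $\Theta=\int_Tt\,dt$ is the spectral projection of $K^N$ onto
$\ker(K^N-I)$.

We quote the following results. Here $\langle\tau\rangle$ is the representative
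of $\tau$ modulo $2\pi$ in $(-\pi,\pi]$.

\begin{itemize}
\item[(R1)] (Skolem--Mahler--Lech; see~\cite{EPSW}.) Let
$v_j=\sum_ip_i(j)\mu_i^j$ be a non-empty sum, with nonzero complex polynomials
$p_i$ and nonzero $\mu_i\in\C$, such that no quotient $\mu_i/\mu_{i'}$ with
$i\ne i'$ is a root of unity. Then $v_j=0$ for only finitely many $j\ge0$.
\item[(R2)] (Evertse, van der Poorten--Schlickewei; see~\cite{Evertse,FH}.) If
moreover the $p_i$ are algebraic constants and the $\mu_i$ are algebraic of
modulus one, then for each $\varepsilon>0$ we have
$|v_j|\ge e^{-\varepsilon j}$ for all large $j$.
\item[(R3)] (Khintchine; see~\cite[Chapter~V]{Cassels}.) For every real $\theta$
there are $\varphi\in\R$ and $c_0>0$ such that
$n|\langle n\theta+\varphi\rangle|\ge c_0$ for all $n\ge1$.
\item[(R4)] (Khachiyan--Porkolab~\cite{KP}.) It is decidable whether a convex
semi-algebraic set with algebraic coefficients contains an integer point.
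\item[(R5)] An o-minimal expansion of the real field stays o-minimal when $\exp$
is added~\cite{Speissegger}. In such a structure~\cite[Chapter~4]{vdD}, a
definable subset of a definable set $Y\neq\emptyset$ with empty interior in $Y$
has smaller dimension than $Y$; a definable set fibred over $\R$ with fibres of
dimension less than $e$ has dimension at most $e$; and
$\dim(\overline Y\setminus Y)<\dim Y$.
\end{itemize}

\section{The ANT set and its semi-algebraic core}\label{sec-core}

By~\eqref{decomp}, the state at step $n$ is one point of the compact set
$GB(n)x$. We ask that the guard hold at a dense set of positions in $G$.

\begin{df}
The \emph{core} $W$ of $P(A,S)$ is the set of $x\in\R^d$ such that, for all
large integers $n$, the set $\{t\in G:tB(n)x\in S\}$ is dense in $G$.
\end{df}

Requiring all $t\in G$ would lose $\ANT$ values. For instance, if $\theta/\pi$
is irrational then $1-\cos n\theta>0$ for all $n\ge1$, although $1-\cos$ has a
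zero.

\begin{thm}\label{core}
For every program $P(A,S)$ the following hold.
\begin{enumerate}
\item $W$ is semi-algebraic. It is computable if the program is algebraic.
\item $W\subseteq\ANT$ and $AW\subseteq W$.
\item If $x\notin W$, then $\{t\in G:tx\in\ANT\}$ is meagre in $G$.
\item Every tame set $X\subseteq\ANT$ with $AX\subseteq X$ is contained in $W$.
\end{enumerate}
Consequently, either $\ANT=W$, or $\ANT$ is not tame.\qed
\end{thm}

So one procedure generates every $\ANT$ set that has a tame description. In the
other direction, a single point of $\ANT\setminus W$ rules out all tame
descriptions.

\begin{cor}\label{poly}
Consider $\textsf{while}\ (x\in S)\ \{x:=u(x)\}$, where $S$ is semi-algebraic
and $u$ is a polynomial map whose iterates have bounded degree, for instance an
affine map. There is a semi-algebraic subset of its $\ANT$ set, computable for
algebraic coefficients, which is the whole $\ANT$ set whenever the latter is
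tame.\qed
\end{cor}

\section{The ANT set for linear loop conditions}\label{sec-lin}

Let $P(A,F)$ be in $\PG$. A \emph{level} is a pair $\ell=(\rho,k)$, where
$\rho>0$ is the modulus of an eigenvalue and $0\le k<d$. Levels are ordered
lexicographically. With the linear forms $\psi_{i,\ell}=f_iJ^k\Pi_\rho/k!$ we
have
\begin{equation}\label{expand}
f_i\,tB(s)x=\sum_{\ell=(\rho,k)}\rho^ss^k\,\psi_{i,\ell}(tx)\qquad(t\in G).
\end{equation}

\begin{df}
A \emph{test} is a pair $(i,r)$ with $1\le i\le m$ and $0\le r<N$. Its
\emph{leading level} at $x$ is the largest $\ell$ such that
$t\mapsto\psi_{i,\ell}(tx)$ is not identically zero on $G_r$. That function on
$G_r$ is its \emph{leading function} $g$. If there is no such level, we put
$g=0$.
\end{df}

If the leading level is $(\rho,k)$, then
\begin{equation}\label{lead}
f_iA^nx=\rho^nn^k\bigl(g(K^n)+o(1)\bigr)\qquad(n\equiv r\bmod N),
\end{equation}
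and the error term is exponentially small when $k=0$. Define
\begin{align*}
L&=\{x:\text{every leading function is a positive constant}\},\\
V&=\{x:\text{every leading function is non-negative and not identically zero}\},\\
U&=\{x:\text{every leading function has positive mean}\}.
\end{align*}

\begin{prop}\label{chain}
We have $L\subseteq W\subseteq\ANT\subseteq V\subseteq U$. The set $V$ is
semi-algebraic. Each of $L$, $U$ and $U\setminus L$ is a finite union of sets
given by homogeneous linear equations and strict inequalities. For algebraic
programs these descriptions are computable.\qed
\end{prop}

If the spectrum is real, then $T$ is trivial and $L=U$. This recovers the
semi-linearity theorem of~\cite{RMM}.

\section{Decidability Results over the Reals, Rationals and Integers}
\label{sec-dec}

The collapse of the whole chain in Proposition~\ref{chain} turns out to be
necessary for semi-linearity.

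\begin{thm}\label{semilinear}
Let $\D$ be $\R$, $\Q$ or $\Z$. Take a program in $\PG$ or $\PA$ with
coefficients in $\D$, and let $\Delta$ be $\D^d$ or $\D^{d-1}\times\{1\}$
respectively. The following are equivalent.
\begin{enumerate}
\item There is a semi-linear set $Z$ with $Z\cap\Delta=\ANT\cap\Delta$.
\item $L\cap\Delta=U\cap\Delta$.
\end{enumerate}
When they hold, one can take $Z=L$. For algebraic programs they are
decidable.\qed
\end{thm}

For semi-algebraicity we must single out one kind of point.

\begin{df}
A point $x\in V$ is \emph{critical} if some test has a leading level $(\rho,k)$
with $k\ge1$ and a leading function that vanishes somewhere.
\end{df}

\begin{thm}\label{semialg}
It is decidable whether an algebraic program in $\PG$ or $\PA$ has a critical
point. If it has none, then:
\begin{enumerate}
\item $\ANT$ and $V$ have the same algebraic points;
\item $\ANT$ is semi-algebraic if and only if $W=V$, which is decidable.
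\end{enumerate}
A critical point can exist only if the minimal polynomial of $A$ has two nonzero
multiple roots of equal modulus, one periodic and one not. In particular there
is none if the original update matrix is diagonalizable, or if $d\le5$.\qed
\end{thm}

With critical points the answer can depend on fine Diophantine information. For
$\theta/\pi$ irrational, let $\kappa(\theta)$ be the supremum of the lengths of
the compact intervals $I\ni0$ for which some $\varphi$ satisfies
$n\langle n\theta+\varphi\rangle\notin I$ for all large $n$.

\begin{prop}\label{barrier}
Let $e^{i\theta}$ be algebraic and not a root of unity. Then
$0<\kappa(\theta)<\infty$. For each rational $\beta>0$ one can construct an
algebraic program in $\PG$, with six variables and two conditions, whose $\ANT$
set is semi-algebraic if $2\beta>\kappa(\theta)$ and is not tame if
$2\beta<\kappa(\theta)$.\qed
\end{prop}

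A decision procedure for semi-algebraicity on these programs would therefore
compute $\kappa(\theta)$ to any precision. We know of no method for doing so.

\section{Classification of programs with one loop condition}\label{sec-types}

For a program $P(A,f)$ in $\PH$ the obstacle just described disappears. Let
$\mu$ be the monic polynomial of least degree with $f\mu(A)=0$. For $\rho>0$ and
$k\ge0$, consider the set of quotients $\lambda/\rho$, where $\lambda$ is a root
of $\mu$ with modulus $\rho$ and multiplicity greater than $k$. List the levels
for which this set is non-empty as $\ell_1>\dots>\ell_q$. Write
$\ell_j=(\rho_j,k_j)$, and call the corresponding set $\Lambda_j$.

\begin{df}\label{scan}
Put $M_0=1$ and go through $j=1,\dots,q$.\\
$\bullet$ The level $\ell_j$ is \emph{active} if $\zeta^{M_{j-1}}=1$ for some
$\zeta\in\Lambda_j$.\\
$\bullet$ If it is active, $M_j$ is the least common multiple of $M_{j-1}$ and
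the orders of all roots of unity in $\Lambda_j$. Otherwise $M_j=M_{j-1}$.\\
$\bullet$ The level is \emph{resonant} if it is active and some element of
$\Lambda_j$ is not a root of unity.

The polynomial $\mu$, and the program, have
\begin{itemize}
\item[] \emph{type I} if no level is resonant;
\item[] \emph{type II} if $\ell_q$ is resonant and no other level is;
\item[] \emph{type III} if some $\ell_j$ with $j<q$ is resonant, and all
resonant levels have $k=0$;
\item[] \emph{type IV} if some resonant level has $k\ge1$.
\end{itemize}
\end{df}

Since $k_q=0$, exactly one case applies. The numbers $M_j$ record that large
terms may cancel on an arithmetic progression, where smaller terms then decide
the sign. In the next theorem, $\|\cdot\|$ is the distance to the nearest
integer.

\begin{thm}\label{types}
Let $P(A,f)$ be any program in $\PH$.
\begin{itemize}
\item[I.] In type I, $\ANT=L$ is semi-linear.
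\item[II.] In type II, $\ANT=V$ is semi-algebraic and not semi-linear.
\item[III.] In type III, $\ANT$ is not tame. If the program is algebraic, $\ANT$
and $V$ have the same algebraic points.
\item[IV.] In type IV, $\ANT$ is not tame. Suppose that the program is
algebraic, that $\ell_j$ is resonant with $k_j\ge1$, and that
$e^{i\theta}\in\Lambda_j$ is not a root of unity. Then an oracle for membership
of algebraic points in $\ANT$ lets one compute, to any precision, the Lagrange
constant $\liminf_{p\to\infty}p\|p\vartheta\|$ of
$\vartheta=M_{j-1}\theta/2\pi$.\qed
\end{itemize}
\end{thm}

We obtain the weakest hypothesis on $A$ that can replace that of a real
spectrum.

\begin{cor}\label{allguards}
The set $\ANT(P(A,F))$ is semi-linear for every $F$ if and only if the minimal
polynomial of $A$ has type I. It is semi-algebraic for every $F$ if and only if
this polynomial has type I or II.\qed
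\end{cor}

A resonant level needs three distinct roots, so types III and IV need $d\ge4$.
Hence Example~\ref{motiv} has the fewest variables possible in $\PA$.

\begin{ex}
Let $p=X^2-6X+25$, with roots $3\pm4i$.
\begin{center}
\begin{tabular}{|l|c|}
\hline
$\mu$ & Type\\ \hline
$(X-10)(X+5)\,p$ & I\\
$(X-10)(X+10)(X+5)\,p$ & II\\
$(X-5)\,p$ & II\\
$(X-5)(X-1)\,p$ & III\\
$(X-5)^2p^2$ & IV\\ \hline
\end{tabular}
\end{center}
The first line is semi-linear although it violates the hypothesis
of~\cite{RMM2}. In the second, the terms of modulus $10$ can cancel at even
steps, which makes the level $(5,0)$ active.\qed
\end{ex}

\begin{ex}
Take the companion matrix of $(X-1)(X^4-X^3-X^2-X+1)$, with $f$ the first
coordinate of the recurrence. The quartic is irreducible. It has real roots
$\tau>1$ and $1/\tau$, and two roots on the unit circle that are not roots of
unity. The program has type III, so its real $\ANT$ set is not tame. For
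rational $x$, the coefficients of these four roots in $fA^nx$ are Galois
conjugates. Either all of them vanish or $\tau^n$ dominates, so the leading
function is constant. The rational $\ANT$ inputs are therefore described by the
semi-linear set $L$.\qed
\end{ex}

\section{Discussion}\label{discus}

The closest works are~\cite{RMM,RMM2,OPW}. Each gives a description of the
$\ANT$ set, or of its algebraic points, under a sufficient hypothesis. Our
contribution is the converse direction: the completeness statement in
Theorem~\ref{core}, the criteria in Theorems~\ref{semilinear} and~\ref{semialg},
and the classification. Dai and Xia~\cite{DX} showed that the set of
non-terminating inputs need not be semi-algebraic. That is a different set,
since it depends on every step of the orbit.

Several ingredients are borrowed. The sets $GB(s)x$ are sections of the
trajectory cones of Almagor, Chistikov, Ouaknine and Worrell~\cite{ACOW}, who
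proved that an o-minimal invariant containing an orbit contains such a cone. The
dimension argument for Theorem~\ref{core}(4) is a variant of theirs.
Karimov~\cite{Karimov} develops the factorization~\eqref{decomp} into a general
method. These works look for invariants that avoid a target, whereas we identify
the largest tame invariant subset of $\ANT$. Comparing coefficients
lexicographically to find an eventual sign is standard~\cite{RMM,HFG}. The mean
of the leading term is used in~\cite{Braverman,HOW}, and~\cite{HOW} also
encloses $\ANT$ between semi-algebraic sets and applies Kronecker's theorem on
roots of unity to integer loops. Theorem~\ref{semialg}(1) is the argument
of~\cite{OPW} under a weaker hypothesis. The reduction from Lagrange constants
is that of Ouaknine and Worrell~\cite{OW}; we show that it embeds in every
algebraic program of type IV.

\section{Conclusion}\label{conclusion}

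For algebraic coefficients, a single construction yields the $\ANT$ set of a
linear program whenever that set is tame. For one homogeneous condition, the
eigenvalues tell exactly when this happens and when linear constraints suffice.
For several strict affine conditions, semi-linearity remains decidable. Two
problems stay open for programs with critical points: membership of algebraic
inputs and, outside $\PH$, deciding semi-algebraicity. Each contains a problem
of Diophantine approximation. We have not analysed the complexity of our
procedures or implemented them.

\begin{thebibliography}{99}
\bibitem{ACOW} S.~Almagor, D.~Chistikov, J.~Ouaknine, J.~Worrell. O-minimal
invariants for linear loops. ICALP 2018. arXiv:1802.09263.
\bibitem{survey} A.~M. Ben-Amram, S.~Genaim, J.~Ouaknine, J.~Worrell.
Termination analysis of linear-constraint programs. \emph{Found. Trends Program.
Lang.} 10, 2026. arXiv:2509.06752.
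\bibitem{Braverman} M.~Braverman. Termination of integer linear programs.
CAV 2006.
\bibitem{Cassels} J.~W.~S. Cassels. \emph{An Introduction to Diophantine
Approximation}. Cambridge University Press, 1957.
\bibitem{DX} L.~Dai, B.~Xia. Non-termination sets of simple linear loops.
arXiv:1206.0232.
\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}.
Cambridge University Press, 1998.
\bibitem{EPSW} G.~Everest, A.~van der Poorten, I.~Shparlinski, T.~Ward.
\emph{Recurrence Sequences}. AMS, 2003.
\bibitem{Evertse} J.-H. Evertse. On sums of $S$-units and linear recurrences.
\emph{Compositio Math.} 53, 1984.
\bibitem{FH} C.~Fuchs, S.~Heintze. On the growth of linear recurrences in
function fields (appendix on number fields). \emph{Bull. Aust. Math. Soc.} 104,
2021.
\bibitem{HFG} M.~Hark, F.~Frohn, J.~Giesl. Termination of triangular polynomial
loops. arXiv:1910.11588.
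\bibitem{HOW} M.~Hosseini, J.~Ouaknine, J.~Worrell. Termination of linear loops
over the integers. ICALP 2019.
\bibitem{Karimov} T.~Karimov. Verification of linear dynamical systems via
o-minimality of the real numbers. arXiv:2410.13053.
\bibitem{KP} L.~Khachiyan, L.~Porkolab. Computing integral points in convex
semi-algebraic sets. FOCS 1997.
\bibitem{Masser} D.~W. Masser. Linear relations on algebraic groups. In
\emph{New Advances in Transcendence Theory}, Cambridge University Press, 1988.
\bibitem{OPW} J.~Ouaknine, J.~Sousa Pinto, J.~Worrell. On termination of integer
linear loops. SODA 2015. arXiv:1407.1891.
\bibitem{OW} J.~Ouaknine, J.~Worrell. Positivity problems for low-order linear
recurrence sequences. SODA 2014.
\bibitem{RMM} R.~Rebiha, A.~V. Moura, N.~Matringe. Generating asymptotically
non-terminating initial values for linear programs. arXiv:1407.4556.
\bibitem{RMM2} R.~Rebiha, A.~V. Moura, N.~Matringe. On the termination of linear
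and affine programs over the integers. arXiv:1409.4230.
\bibitem{Speissegger} P.~Speissegger. The Pfaffian closure of an o-minimal
structure. \emph{J. Reine Angew. Math.} 508, 1999.
\bibitem{Tiwari} A.~Tiwari. Termination of linear programs. CAV 2004.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs of Section \ref{sec-core}}

\begin{LM}\label{eventual}
Let $Y$ be a semi-algebraic set of pairs consisting of a vector and a
$d\times d$ matrix. For each $y$, the statement $(y,B(n))\in Y$ is either true
for all large $n$ or false for all large $n$. The set of $y$ for which it is
eventually true is semi-algebraic, and is computable for algebraic data.
\end{LM}

\begin{proof}
Each polynomial $p$ in a quantifier-free description of $Y$ expands as
$p(y,B(n))=\sum\rho^nn^kp_{\rho,k}(y)$. The sum is over finitely many distinct
pairs $(\rho,k)$, each $\rho>0$ is a product of moduli of eigenvalues, and the
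$p_{\rho,k}$ are polynomials. For large $n$ its sign is that of the nonzero
coefficient with the largest pair, or zero if there is none. This is a Boolean
condition on the signs of the $p_{\rho,k}(y)$.
\end{proof}

\begin{LM}\label{zeros}
Fix a polynomial $p$ on $\R^d$, a point $x$ and a residue $r$. Either
$p(tB(s)x)=0$ for all $t\in G_r$ and all $s$, or $p(A^nx)\ne0$ for all large
$n\equiv r\bmod N$.
\end{LM}

\begin{proof}
Write $p(tB(s)x)=\sum\rho^ss^kh_{\rho,k}(t)$ with distinct pairs and continuous
$h_{\rho,k}$. Suppose that some coefficient is not identically zero on $G_r$,
and let $h$ be the one with the largest pair. By density, $|h(K^n)|$ exceeds a
fixed positive number for infinitely many $n\equiv r$. So
$v_j=p(A^{Nj+r}x)$ is nonzero infinitely often.

For large $j$, $v_j$ is an exponential polynomial with bases $\nu^N$, where each
$\nu$ is a product of nonzero eigenvalues. If $\nu^N/\nu'^N$ is a root of unity,
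so is $\nu/\nu'$. It then has modulus one, so it is the value at $K$ of a
character of $G$, and hence $\nu^N=\nu'^N$. After collecting equal bases, (R1)
applies.
\end{proof}

\begin{proof}\textbf{[Theorem \ref{core}]}
(1) Density of $\{t\in G:tCx\in S\}$ in $G$ is a first-order condition on the
vector $x$ and the matrix $C$. Apply Tarski's quantifier elimination and then
Lemma~\ref{eventual}.

(2) The identity $tB(n)Ax=(tK)B(n+1)x$ gives $AW\subseteq W$. Let $x\in W$, fix
$r$, and take a large $n\equiv r$. By Lemma~\ref{zeros}, for each polynomial $p$
in the description of $S$, the function $t\mapsto p(tB(n)x)$ either vanishes on
$G_r$ or is nonzero at $K^n$. So all these functions have constant sign on some
neighbourhood of $K^n$ in $G_r$. This neighbourhood is open in $G$, so it
contains a point $t$ with $tB(n)x\in S$. Therefore $A^nx=K^nB(n)x\in S$.

(3) Let $O_n$ be the interior in $G$ of $\{t:tB(n)x\notin S\}$. Since
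$x\notin W$, infinitely many $O_n$ are non-empty. Choose a point in each of
these, and let $t_*$ be a cluster point of the chosen sequence. For each
$\varepsilon>0$, the statement that $O_n$ meets the $\varepsilon$-ball around
$t_*$ is a semi-algebraic condition on $B(n)$. It holds infinitely often, so by
Lemma~\ref{eventual} it holds for all large $n$. Hence there are $t_n\in O_n$,
for all large $n$, with $t_n\to t_*$.

For $n_0\ge d$, the open set $\bigcup_{n\ge n_0}K^{-n}O_n$ is dense in $G$.
Indeed, given $t\in G$, choose $n_j\to\infty$ with $K^{n_j}\to t_*t^{-1}$; then
$K^{-n_j}t_{n_j}\to t$. If $t$ belongs to all these open sets, then
$A^ntx=(K^nt)B(n)x\notin S$ infinitely often, so $tx\notin\ANT$.

(4) Suppose that $x\in X\setminus W$. For real $s$ put
$X_s=\{t\in G:tB(s)x\in X\}$. By (R5) this family is definable in an o-minimal
structure. For each integer $j\ge0$ we have $B(j)x\notin W$, by~\eqref{decomp}.
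So $X_j$ is meagre by (3), and has empty interior in $G$. The set of $s$ for
which $X_s$ has empty interior is definable and contains all positive integers.
It therefore contains a half-line $[s_0,\infty)$ with $s_0>0$. By (R5), the set
\[
Y=\{(t,1/s):s\ge s_0,\ t\in X_s\}
\]
has dimension at most $\dim G$. As $AX\subseteq X$, it contains $(K^n,1/n)$ for
all large $n$. Thus $\overline Y\setminus Y$ contains $G\times\{0\}$,
contradicting $\dim(\overline Y\setminus Y)<\dim Y$.

For the last assertion, if $\ANT$ is tame, apply (4) with $X=\ANT$.
\end{proof}

\begin{proof}\textbf{[Corollary \ref{poly}]}
Let $u$ act on $\R^e$. The coordinates of the iterates of $u$ span a
finite-dimensional space of polynomials that is stable under composition with
$u$. It is found by iterating until the span stops growing. Choose a basis
$\Phi=(\Phi_1,\dots,\Phi_d)$ that starts with the $e$ coordinate functions. Then
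$\Phi\circ u=A\Phi$ for a matrix $A$. The $\ANT$ set $X$ of the given loop is
the preimage under $\Phi$ of that of $P(A,S\times\R^{d-e})$. If $W$ is the core
of the latter program, then $\Phi^{-1}(W)\subseteq X$. If $X$ is tame, then
$\Phi(X)$ is tame and $A$-stable, so $\Phi(X)\subseteq W$ by
Theorem~\ref{core}(4).
\end{proof}

\subsection{Proofs of Section \ref{sec-lin}}

\begin{proof}\textbf{[Proposition \ref{chain}]}
If $x\in L$, then~\eqref{expand} is positive on all of $G$ for large $s$, so
$x\in W$. If a leading function is zero, then $f_iA^nx=0$ for all large
$n\equiv r$. If it takes a negative value, then~\eqref{lead} and density give
$f_iA^nx<0$ infinitely often. Hence $\ANT\subseteq V$. The inclusion
$V\subseteq U$ follows from continuity.

The set $V$ has a first-order definition over the reals. The torus $T$ lies in
the linear span of the matrices $K^{Nj}$, $0\le j<d$. So for a linear form
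$\psi$, the function $t\mapsto\psi(tx)$ vanishes on $G_r$ exactly when
$\psi(K^{r+Nj}x)=0$ for $0\le j<d$. Its mean is $\psi(K^r\Theta x)$, and it is
constant exactly when the same equations hold for $(I-\Theta)x$. Splitting into
cases according to the signs of these finitely many linear forms describes $L$,
$U$ and $U\setminus L$.
\end{proof}

\subsection{Proofs of Section \ref{sec-dec}}

\begin{LM}\label{curved}
Let $H$ be a $T$-stable subspace, $\Gamma$ a dense subset of $H$, and
$\eta_1,\dots,\eta_e$ linear forms on $H$. Suppose that some $y\in H$ has
$\eta_j(\Theta y)>0$ for all $j$, and that $t\mapsto\eta_1(ty)$ is not constant
on $T$. Put
\begin{align*}
C^+&=\{v\in H:\eta_j(tv)>0\text{ for all $j$ and all }t\in T\},\\
C^-&=\{v\in H:\eta_j(tv)<0\text{ for some $j$ and some }t\in T\}.
\end{align*}
Then no semi-linear set contains $\Gamma\cap C^+$ and is disjoint from
$\Gamma\cap C^-$.
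\end{LM}

\begin{proof}
Both sets are open in $H$, and $\Theta y\in C^+$. Adding small multiples of
$\Theta y$ shows that the closed convex cone $C=H\setminus C^-$ is the closure
of $C^+$. Suppose that $Z$ is a semi-linear set as in the statement. Every
boundary point of $C$ is a limit of points of $\Gamma\cap C^+$ and of points of
$\Gamma\cap C^-$. Membership in $Z$ is locally constant outside finitely many
affine hyperplanes of $H$, so these hyperplanes cover the boundary of $C$. Thus
$C$ is a finite union of closed cells of their arrangement. Being a convex cone,
it is a polyhedral cone.

Since $C$ has interior, its irredundant description $\xi_1\ge0,\dots,\xi_p\ge0$
is unique up to order and positive factors. The group $T$ preserves $C$, so it
permutes the rays $\R_{>0}\xi_a$. It is connected, so it fixes each ray. It is
compact, so it fixes each $\xi_a$. Therefore $\xi_a\Theta=\xi_a$, and $C$
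contains the subspace $(I-\Theta)H$. The form $\eta_1$ is non-negative on $C$,
so it vanishes on this subspace. Then $\eta_1(ty)=\eta_1(\Theta y)$ for all
$t\in T$, a contradiction.
\end{proof}

\begin{proof}\textbf{[Theorem \ref{semilinear}]}
Proposition~\ref{chain} shows that (2) implies (1) with $Z=L$. It also writes
$U\setminus L$ as a finite union of convex cones, which lie in $\{z>0\}$ in the
affine case. For $\D=\R$, (2) says that these cones are empty, which Tarski's
procedure decides. For $\D=\Q$, by scaling, (2) says that they contain no
integer point. For $\D=\Z$ we add the equation $z=1$ in the affine case. Both
questions are decided by (R4).

Now assume (1), and suppose that $x\in(U\setminus L)\cap\Delta$. Let $H$ be the
real span of the vectors $A^{Nj}x$, $j\ge0$. The matrix $K^N$ is scalar on each
generalized eigenspace of $A^N$, so it is a polynomial in $A^N$. Hence every
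$A^N$-stable subspace, and in particular $H$, is $T$-stable.

For a test $\sigma=(i,r)$ with leading level $\ell=(\rho,k)$ at $x$, put
$\eta_\sigma(v)=\psi_{i,\ell}(K^rv)$. Every $v\in H$ satisfies
$f_iA^nv=O(\rho^nn^k)$ along $n\equiv r$. By~\eqref{lead} and density, the test
cannot have a higher leading level at $v$. So
\begin{equation}\label{onH}
f_iA^nv=\rho^nn^k\bigl(\eta_\sigma(K^{n-r}v)+o(1)\bigr)
\qquad(v\in H,\ n\equiv r\bmod N).
\end{equation}
Since $x\in U\setminus L$, all $\eta_\sigma(\Theta x)$ are positive, and some
function $t\mapsto\eta_\sigma(tx)$ is not constant on $T$.

\emph{Case $\D=\R$ or $\Q$.} In the affine case, replace $Z$ by the set of
positive multiples of $Z\cap\{z=1\}$, which is semi-linear. Then $Z$ and $\ANT$
agree on $\D^d$. The set $\Gamma=H\cap\D^d$ is dense in $H$. For the forms
$\eta_\sigma$, equation~\eqref{onH} gives $C^+\subseteq\ANT$ and
$C^-\cap\ANT=\emptyset$. This contradicts Lemma~\ref{curved} with $y=x$.

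\emph{Case $\D=\Z$.} Let $p=X^d(X-1)^d$. Then $H=H_1\oplus H_2$, where $H_1$ and
$H_2$ are the kernel and the image of $p(A^N)$ on $H$. Both are rational and
$A^N$-stable. In the affine case $z$ vanishes on $H_2$, because $A$ preserves
$z$. Write $x=x_1+x_2$ accordingly. Call a test \emph{slow} if its leading level
at $x$ has $\rho\le1$, and \emph{fast} otherwise.

For a slow test, the integer sequence $w_j=f_iA^{Nj+r}x$ is polynomially
bounded. Its minimal polynomial divides the characteristic polynomial of $A^N$,
so it is monic with integer coefficients, and its roots lie in the closed unit
disc. By Kronecker's theorem its nonzero roots are roots of unity. If an
eigenvalue $\lambda^N$ of $A^N$ is a root of unity, so is
$\lambda=\chi_\lambda(K)$, and then $\lambda^N=1$. Hence $p$ annihilates
$(w_j)$. It follows that every form $f_iA^{Nj+r}$ vanishes on $H_2$, and that
$w_j$ is eventually a polynomial in $j$. By~\eqref{lead}, $g(K^n)$ then
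converges along $n\equiv r$, so the leading function $g$ is constant. It is
positive because $x\in U$. Thus every point of $x+H_2$ eventually satisfies all
slow tests, and any test with a non-constant leading function is fast.

For fast tests, $\eta_\sigma$ vanishes on $H_1$. So Lemma~\ref{curved} applies
to $H_2$, the forms of the fast tests, $y=x_2$ and $\Gamma=H_2\cap\Q^d$. Put
\[
Z'=\{v\in H_2:x+sv\in Z\text{ for all large real }s\}.
\]
An affine function has an eventually constant sign along $x+sv$, determined by
its value at $x$ and the sign of its linear part at $v$. So $Z'$ is semi-linear,
and membership of $x+sv$ in $Z$ is eventually constant. For $v\in\Gamma$ there
are arbitrarily large $s$ with $x+sv\in\Delta$. By~\eqref{onH}, for large $s$
the point $x+sv$ is in $\ANT$ if $v\in C^+$, and is not in $\ANT$ if
$v\in C^-$. Therefore $Z'$ contains $\Gamma\cap C^+$ and misses
$\Gamma\cap C^-$, a contradiction.
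\end{proof}

\begin{proof}\textbf{[Theorem \ref{semialg}]}
The critical points have a computable first-order definition, so their existence
is decidable. Suppose that there are none.

(1) Let $x\in V$ be algebraic and fix a test. If its leading function $g$ has no
zero, then it has a positive minimum and~\eqref{lead} is eventually positive.
Otherwise $k=0$, and the error in~\eqref{lead} is exponentially small. The
sequence $g(K^{Nj+r})$ is non-negative and not identically zero. It is a linear
combination, with algebraic coefficients, of the $j$-th powers of the numbers
$\chi_\lambda(K)^N$. No quotient of two distinct such numbers is a root of
unity. By (R2), the sequence eventually exceeds the absolute value of the error.
So $x\in\ANT$.

(2) If $W=V$, then $\ANT=W$. Otherwise $V\setminus W$ is a non-empty
semi-algebraic set with algebraic coefficients, so it contains an algebraic
point. By (1) this point lies in $\ANT\setminus W$, and $\ANT$ is not tame by
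Theorem~\ref{core}.

Finally, a leading function at level $(\rho,k)$ is a combination of characters
$\chi_\lambda$ with $|\lambda|=\rho$ and $J^k\ne0$ on $E_\lambda$. For $k\ge1$
these $\lambda$ are multiple roots of the minimal polynomial. At a critical
point, such a function has positive mean and is not constant. So it involves a
periodic eigenvalue and a non-periodic one. Counting the conjugate of the latter
gives $d\ge6$. If the original matrix is diagonalizable, only $1$ can be a
multiple root after enlargement.
\end{proof}

The remaining proofs use an elementary identity. For $s>0$ and
$w=\tan(\tau/2)$,
\begin{equation}\label{tan}
s(1-\cos\tau)-a\sin\tau=\frac{2w(sw-a)}{1+w^2}.
\end{equation}
The left side is at most zero exactly when $sw$ lies in the closed interval with
endpoints $0$ and $a$, where $w=\infty$ for $\tau\equiv\pi$. If $a\ne0$, it is
negative on a non-empty open set of $\tau$.

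\begin{proof}\textbf{[Proposition \ref{barrier}]}
By (R3), $\kappa(\theta)>0$. Let $p$ be a large denominator of a continued
fraction convergent of $\theta/2\pi$. Each point of a suitable regular $p$-gon
on the circle is within $2\pi/p$ of some $n\theta+\varphi$ with $p<n\le2p$. So
these angles meet every closed arc of length $6\pi/p$. Hence, for every
$\varphi$,
\begin{equation}\label{visits}
n\langle n\theta+\varphi\rangle\text{ lies infinitely often in each of }
[0,12\pi]\text{ and }[-12\pi,0].
\end{equation}
In particular $\kappa(\theta)\le24\pi$.

Let $A$ shift the six initial values of the recurrence with polynomial
$(X-1)^2(X^2-2X\cos\theta+1)^2$, and let $f_1$ be the first coordinate. Then
$f_1A^nx=n\,g(n\theta)+h(n\theta)$, where $x\mapsto(g,h)$ is a linear bijection
onto the pairs of functions in the span of $1,\cos,\sin$. Replacing $x$ by $Ax$
translates $g$ by $\theta$. So the form $f_2x=f_1x+\beta g'(0)$, which has
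algebraic coefficients, satisfies $f_2A^nx=f_1A^nx+\beta g'(n\theta)$. We take
the conditions $f_1x>0$ and $f_2x>0$. Here $G$ is a circle, and $x\in W$ means
that, for large $n$, both $ng+h$ and $ng+h+\beta g'$ are positive on a dense set
of angles.

Let $x\in\ANT\setminus W$. If $g=0$, then $h\ge0$ and $h\ne0$, which would put
$x$ in $W$. So $g\ge0$ is not identically zero, and it has a zero because
$x\notin W$. After positive scaling, and with $\tau$ denoting the angle shifted
by a suitable $\varphi$,
\[
g=1-\cos\tau,\qquad h=e+b(1-\cos\tau)-a\sin\tau
\]
for some reals $e,b,a$. The two conditions become
\[
e+(n+b)(1-\cos\tau)-a'\sin\tau>0,\qquad a'\in\{a,a-\beta\},
\]
evaluated at $\tau_n=\langle n\theta+\varphi\rangle$. The minimum of the left
side over $\tau$ tends to $e$, so $e>0$ would give $x\in W$. By~\eqref{visits},
the values at $\tau_n$ tend to $e$ along a subsequence, so $e<0$ would give
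$x\notin\ANT$. Thus $e=0$.

Conversely, every $x$ of this form with $e=0$ lies outside $W$, since one of the
two values $a'$ is nonzero. By~\eqref{tan}, it lies in $\ANT$ exactly when
$(n+b)\tan(\tau_n/2)$ eventually avoids the convex hull $I_a$ of
$\{0,a,a-\beta\}$. Each $I_a$ has length at least $\beta$, and each compact
interval of length $\beta$ containing $0$ is some $I_a$. Also
\[
2(n+b)\tan(\tau_n/2)=(1+o(1))\,n\tau_n
\]
along any subsequence on which $(n+b)\tan(\tau_n/2)$ or $n\tau_n$ is bounded.

If $\ANT\ne W$, it follows that some sequence $n\tau_n$ eventually avoids
$2(1-\varepsilon)I_a$ for each $\varepsilon\in(0,1)$. So
$2\beta\le\kappa(\theta)$. If $2\beta<\kappa(\theta)$, choose $\varphi$ and an
eventually avoided compact interval $I\ni0$ of length $|I|>2\beta$. Taking $b=0$
and $I_a=(\beta/|I|)I$ gives a point of $\ANT\setminus W$. Theorem~\ref{core}
finishes the proof.
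\end{proof}

\subsection{Proofs of Section \ref{sec-types}}

The forms $fA^n$ with $0\le n<\deg\mu$ are linearly independent. So the
sequences $(fA^nx)_n$ are exactly the real solutions of the recurrence with
polynomial $\mu$. For $n\ge d$ they have the form
\begin{equation}\label{free}
fA^nx=\sum_{j=1}^q\rho_j^nn^{k_j}h_j(n),\qquad
h_j(n)=\re\sum_{\gamma\in\Lambda_j}a_{j,\gamma}\gamma^n,
\end{equation}
and every choice of complex numbers $a_{j,\gamma}$ is realized by some $x$. For
algebraic data an algebraic $x$ can be computed.

Write $\gamma(t)$ for the character of $G$ with value $\gamma$ at $K$. By
uniqueness of exponential polynomial expansions and density, the coefficient of
level $\ell_j$ in~\eqref{expand} is $\re\sum_\gamma a_{j,\gamma}\gamma(t)$, and
the other levels contribute zero. Every root of unity in $\Lambda_j$ has order
dividing $N$, so $M_j$ divides $N$.

\begin{LM}\label{onlyactive}
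At a point $x\in U$ every leading level is active. Hence every non-constant
leading function belongs to a resonant level.
\end{LM}

\begin{proof}
Let $R_j$ be the set of $n\in\Z$ such that $h_1,\dots,h_j$ vanish on $n+N\Z$,
with $R_0=\Z$. Let $\bar h_j$ be the part of $h_j$ that comes from roots of
unity. Then $\bar h_j(n)$ is the mean on $K^nT$ of the coefficient of level
$\ell_j$. For $n\in R_{j-1}$ there are two possibilities. Either $n\in R_j$ and
$\bar h_j(n)=0$, or $\ell_j$ is leading for the residue of $n$ and
$\bar h_j(n)>0$. So $\bar h_j\ge0$ on $R_{j-1}$, and $R_j$ is its zero set
there.

We show by induction that $R_j+M_j\Z=R_j$. If $\ell_j$ is active, this holds
because $M_j$ is a period of $\bar h_j$ and a multiple of $M_{j-1}$. If $\ell_j$
is not active, then for each root of unity $\zeta\in\Lambda_j$, the number
$\zeta^{M_{j-1}}$ is an $N$-th root of unity other than $1$. Therefore
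\[
\sum_{a=0}^{N-1}\bar h_j(n+aM_{j-1})=0.
\]
For $n\in R_{j-1}$ all terms are non-negative by the induction hypothesis, so
they vanish. Thus $R_j=R_{j-1}$. This completes the induction and shows that an
inactive level is never leading. The last assertion holds because characters of
finite order are constant on each $G_r$.
\end{proof}

\begin{LM}\label{prefix}
For each $j$ one can choose $h_1,\dots,h_{j-1}$, involving only roots of unity
and integer coefficients, with the following properties. They vanish on
$M_{j-1}\Z$, and the corresponding coefficients in~\eqref{expand} vanish on $T$.
Whatever $h_j,\dots,h_q$ are, the sequence~\eqref{free} is positive for all
large $n\notin M_{j-1}\Z$.
\end{LM}

\begin{proof}
If $\ell_i$ is not active, put $h_i=0$. Otherwise choose $\zeta_i\in\Lambda_i$
with $\zeta_i^{M_{i-1}}=1$ and put $h_i(n)=\sum_\zeta\re(\zeta_i^n-\zeta^n)$,
summing over the roots of unity $\zeta\in\Lambda_i$. In both cases $h_i$ is
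non-negative on $M_{i-1}\Z$, and its zeros there form exactly $M_i\Z$. So
$h_1,\dots,h_{j-1}$ vanish on $M_{j-1}\Z\supseteq N\Z$, and density gives the
vanishing on $T$. If $n\notin M_{j-1}\Z$, let $i$ be least with
$n\notin M_i\Z$. Then $h_1(n)=\dots=h_{i-1}(n)=0$ and $h_i(n)>0$. As $h_i$ is
periodic, this term dominates~\eqref{free} for large $n$.
\end{proof}

\begin{proof}\textbf{[Theorem \ref{types}]}
\emph{The descriptions.} In type I, Lemma~\ref{onlyactive} gives $U=L$. In type
II, let $x\in V$ and fix $r$. Either the leading function $g$ is a positive
constant, or the leading level is $\ell_q$. In the second case
$f\,tB(n)x=\rho_q^ng(t)$ on $G_r$. The function $g$ is non-negative, real
analytic and not identically zero on the connected manifold $G_r$, so it is
positive on a dense subset. Hence $x\in W$, and $\ANT=V$. In type III,
Lemma~\ref{onlyactive} excludes critical points, so Theorem~\ref{semialg}(1)
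applies.

\emph{Setting for the remaining claims.} Let $\ell_j=(\rho,k)$ be resonant and
put $M=M_{j-1}$. Choose $\zeta,\gamma\in\Lambda_j$ with $\zeta^M=1$ and
$\gamma=e^{i\theta}$ not a root of unity. Take $h_1,\dots,h_{j-1}$ from
Lemma~\ref{prefix}, and set to zero every $h_i$ not specified below. Membership
in $\ANT$ then depends only on the steps $n\in M\Z$, where $\zeta^n=1$.

\emph{Failure of semi-linearity.} Take $h_j(n)=\re(2\zeta^n-\gamma^n)$. This is
at least $1$ on $M\Z$, so $x\in\ANT\subseteq U$. The leading function on $T$ is
$2-\re\gamma(t)$, which is not constant. So $L\ne U$, and $\ANT$ is not
semi-linear by Theorem~\ref{semilinear}.

\emph{Failure of tameness.} Let $\varphi$ and $c_0$ be given by (R3). Put
$\tau_n=\langle n\theta+\varphi\rangle$ and
$h_j(n)=\re(\zeta^n-e^{i\varphi}\gamma^n)$. On $M\Z$, for $n\ge1$,
\[
h_j(n)=1-\cos\tau_n\ge\frac{2c_0^2}{\pi^2n^2}.
\]
By Theorem~\ref{core} it suffices to choose $h_{j+1}$ so that
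$x\in\ANT\setminus W$.

In type III we take $j<q$. Since $k=0$, we have $\rho_{j+1}<\rho$. Choose
$t_0\in T$ with $e^{i\varphi}\gamma(t_0)=1$ and any $\delta\in\Lambda_{j+1}$,
and put $h_{j+1}(n)=-\re(\delta^n/\delta(t_0))$. On $M\Z$ the resulting term is
exponentially smaller than $\rho^nh_j(n)$, so $x\in\ANT$. But
$f\,t_0B(n)x=-\rho_{j+1}^nn^{k_{j+1}}<0$ for all $n\ge1$. By continuity in $t$,
$x\notin W$.

In type IV we take $j$ with $k\ge1$. Then $\ell_{j+1}=(\rho,k-1)$ and
$\gamma\in\Lambda_{j+1}$, so we may put $h_{j+1}(n)=-a\sin(n\theta+\varphi)$.
For $n\in M\Z$ with $n\ge d$,
\begin{equation}\label{four}
fA^nx=\rho^nn^{k-1}\bigl(n(1-\cos\tau_n)-a\sin\tau_n\bigr).
\end{equation}
Let $a=c_0/4$. Since $n|\tan(\tau_n/2)|\ge c_0/2$, identity~\eqref{tan} gives
$x\in\ANT$. For $t\in T$, the value $f\,tB(n)x$ is given by~\eqref{four} with
$\tau_n$ replaced by the argument of $e^{i\varphi}\gamma(t)$, which ranges over
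the whole circle. So for each $n\ge1$ it is negative on a non-empty open set,
and $x\notin W$.

\emph{The Lagrange constant.} Repeat the last construction with $\varphi=0$ and
rational $a$. This gives computable algebraic inputs $x_a$. For $a>0$,
equations~\eqref{tan} and~\eqref{four} show that $x_a$ and $x_{-a}$ are both in
$\ANT$ exactly when $Mp\tan(\pi\|p\vartheta\|)>a$ for all large integers $p$.
The lower limit of the left side is $\omega=\pi M\liminf_pp\|p\vartheta\|$,
which is at most $\pi M$ by Dirichlet's theorem. If both inputs are in $\ANT$
then $a\le\omega$, and otherwise $a\ge\omega$. Bisection on $a$ approximates
$\omega$.
\end{proof}

\begin{proof}\textbf{[Corollary \ref{allguards}]}
Choose a linear form $f$ whose polynomial $\mu$ is the minimal polynomial of
$A$. Theorem~\ref{types} applied to $P(A,f)$ shows that the conditions are
necessary. For any form $f'$, each sequence $(f'A^nx)_n$ satisfies the
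recurrence with polynomial $\mu$. So there is a linear map $\Psi$ with
$f'A^nx=fA^n\Psi x$ for all $n$ and $x$, and
$\ANT(P(A,f'))=\Psi^{-1}(\ANT(P(A,f)))$. Thus $\ANT(P(A,F))$ is a finite
intersection of linear preimages of $\ANT(P(A,f))$, which proves sufficiency.
\end{proof}

\end{document}
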